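# Block and Causal Estimation with Multiple Sources of Persistent Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation from many snapshots that pass through one uncertain real matrix. Each of its $K$ column blocks has its own positive spectral-norm error bound, and the cost is the worst-case total squared residual. We show that the optimal estimate is a Wiener filter, obtained from a semidefinite program whose size does not depend on the number of snapshots. Treating the snapshots separately can lose a factor arbitrarily close to $K$. We construct a causal estimator that loses only $O(\log^2(K+1))$, whatever the dimensions of the model and the length of the data. For models with unrestricted block sizes, no causal estimator achieves a better order.

## 1. Introduction and problem formulation

This paper concerns estimation with bounded data uncertainties (BDU) when the error in the model persists over time. For a single observation vector, the BDU problem was solved in [3, 4] for one source of uncertainty, and by Sayed and Chandrasekaran [1, 2] for several sources. In the array and image applications of [1], one uncertain matrix acts on thousands of snapshots, and a separate min-max problem is solved for each. This guards against opponents who may replace the channel at every instant. We ask what the designer should do if they must choose it once, and how much of the benefit survives if each estimate is due as soon as its snapshot arrives.

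Let $A=[A_1\ \cdots\ A_K]$ be a real $N\times n$ matrix, let $B=[b_1\ \cdots\ b_T]$ collect the snapshots, and let $\eta_i>0$. We consider

$$V(B)=\min_X F(X),\qquad F(X)=\max_{\substack{\|\delta A_i\|\le\eta_i\\ 1\le i\le K}}\|(A+\delta A)X-B\|_F^2. \tag{1}$$

Here $X=\mathrm{col}\{X_1,\dots,X_K\}$ is $n\times T$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The case $T=1$ is the problem of [1], with the cost squared. That paper assumes

$$\operatorname{rank}A=n,\qquad b_t\notin\mathcal R(A). \tag{2}$$

Our solution does not need (2), and the examples of Section 6 satisfy it.

An estimator is *causal* if column $t$ of $X$ depends only on the model and on $b_1,\dots,b_t$. It has *ratio* $\rho$ if $F(X)\le\rho V(B)$ for all data of all lengths. We solve (1) exactly, give a sharp rank condition under which the orthogonality condition of [1] survives, and prove that the best ratio attainable over all models with $K$ sources has order $\log^2(K+1)$.

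Several signals sharing an uncertain matrix were studied in [5] under a mean-square-error criterion. Exact relaxations of quadratic matrix programs with few constraints appear in [6]. Our reformulation of (1) holds even when the inner maximization is NP-hard. Its semidefinite duality is a form of Pietsch's factorization theorem for 2-summing operators [7]; the new point is that this duality gives the value of the game. For one snapshot, a link between covariance fitting and square-root penalties is known [8].

The closest work on the causal question concerns online semidefinite programs. Scalar variables are treated in [9]. Increasing matrix variables are used in [10] for online matrix factorization, with losses polylogarithmic in the dimension. Our problem has $K+1$ matrix variables of arbitrary sizes, and our bound involves only their number. To our knowledge, both the solution of (1) and this dimension-free bound are new.

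## 2. Worst-case perturbations

Replacing $A_i$ by $A_i/\eta_i$ and $X_i$ by $\eta_iX_i$, we take $\eta_i=1$, except in Section 5. Put

$$\kappa=K+1,\qquad \mathcal A=[\,I_N\ \ A_1\ \cdots\ A_K\,],\qquad C=BB^\top .$$

Matrices of order $N+n$ are partitioned according to the $\kappa$ blocks of $\mathcal A$. We write $\mathrm{bd}(\cdot)$ for the block-diagonal part and $\mathcal D$ for the positive semidefinite block-diagonal matrices. By the Cauchy–Schwarz inequality,

$$Y\preceq\kappa\,\mathrm{bd}(Y)\qquad\text{for all }Y\succeq0. \tag{3}$$

Define $\mathcal Y=\{Y\succeq0:\mathrm{bd}(Y)\preceq I\}$ and $\Phi(Z)=\max_{Y\in\mathcal Y}\operatorname{tr}(Z^\top YZ)$. Then $\Phi^{1/2}$ is a norm, and

$$\Phi(Z)\le\kappa\|Z\|_F^2,\qquad \Phi(Z)\le\operatorname{tr}\Lambda\ \text{ whenever }\ ZZ^\top\preceq\Lambda\in\mathcal D. \tag{4}$$

The solutions of $\mathcal AZ=B$ are the matrices $Z=\mathrm{col}\{B-AX,X\}$. For these, $(A+\delta A)X-B=[-I\ \ \delta A]Z$. Since $[-I\ \ \delta A]^\top[-I\ \ \delta A]\in\mathcal Y$ for every admissible $\delta A$,

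$$F(X)\le\Phi(Z). \tag{5}$$

We shall repeatedly use an explicit form of Douglas's lemma [11].

**Lemma 1** *Let $S\succeq0$ and $BB^\top\preceq\Sigma=GSG^\top$. Then $Z=SG^\top\Sigma^\dagger B$ satisfies $GZ=B$ and $ZZ^\top\preceq\gamma S$, where $\gamma=\|B^\top\Sigma^\dagger B\|\le1$.*

**Proof:** The first claim follows from $\mathcal R(B)\subseteq\mathcal R(\Sigma)$. For the second, write $Z=S^{1/2}W$ with $W=S^{1/2}G^\top\Sigma^\dagger B$. Then $W^\top W=B^\top\Sigma^\dagger B$, which has the same norm as $(\Sigma^\dagger)^{1/2}BB^\top(\Sigma^\dagger)^{1/2}\preceq I$. ◊

The opponents' strategies come from the set

$$\mathcal P=\{P:\ 0\preceq P\preceq I_N,\ \ A_i^\top PA_i\preceq I\ \text{ for }1\le i\le K\}.$$

**Lemma 2** *For every $P\in\mathcal P$ there is a random admissible $\delta A$ such that, for all $X$,*

$$\mathbb E\|(A+\delta A)X-B\|_F^2=\operatorname{tr}(PC)+\|(I-P)^{1/2}(AX-B)\|_F^2. \tag{6}$$

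**Proof:** Write $P=\sum_jp_ju_ju_j^\top$ in an orthonormal eigenbasis. Choose random signs $s_j$ with means $\sqrt{p_j}$. The matrix $O=\sum_js_ju_ju_j^\top$ is orthogonal and has mean $P^{1/2}$. Take

$$\delta A=-OP^{1/2}A .$$

Then $\delta A^\top\delta A=A^\top PA$, so $\delta A$ is admissible, and $\mathbb E\,\delta A=-PA$. With $R=AX-B$, the left side of (6) is

$$\|R\|_F^2-2\operatorname{tr}(R^\top PAX)+\operatorname{tr}(X^\top A^\top PAX).$$

Substituting $AX=R+B$ gives (6). ◊

**Theorem 1** *For every $A$ and $B$,*

$$V(B)=\min\{\operatorname{tr}\Lambda:\Lambda\in\mathcal D,\ \mathcal A\Lambda\mathcal A^\top\succeq C\}=\max_{P\in\mathcal P}\operatorname{tr}(PC). \tag{7}$$

*If $\Lambda$ attains the minimum, the last $n$ rows $\hat X$ of $\hat Z=\Lambda\mathcal A^\top(\mathcal A\Lambda\mathcal A^\top)^\dagger B$ solve (1).*

**Proof:** The two semidefinite programs are dual, and both are strictly feasible. They therefore attain a common value. Lemma 2 shows that every $F(X)$ is at least this value. Lemma 1 gives $\mathcal A\hat Z=B$ and $\hat Z\hat Z^\top\preceq\Lambda$, so $F(\hat X)\le\operatorname{tr}\Lambda$ by (4) and (5). ◊

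Minimizing $F$ is thus tractable, although evaluating it is NP-hard in general. Indeed, take $N=1$, $A=0$, $B=0$ and single-column blocks, and let $X$ be the signed incidence matrix of a graph. Then $F(X)$ is four times the size of a maximum cut.

Theorem 1 also bounds the loss from solving each snapshot separately. Let $X^{\rm sep}$ be that estimate, and let $\hat z_t$ be the columns of $\hat Z$. By (4) and (5),

$$F(X^{\rm sep})\le\sum_tV(b_t)\le\kappa\sum_t\|\hat z_t\|^2\le(K+1)V(B). \tag{8}$$

## 3. The orthogonality condition

In [1], a regular solution is characterized by the orthogonality of its residual to a worst-case matrix. The analogous requirement here is that some $\delta A$ attaining $F(\hat X)$ satisfy

$$(A+\delta A)^\top\big[(A+\delta A)\hat X-B\big]=0. \tag{9}$$

This says that $(\hat X,\delta A)$ is a saddle point. Such a pair exists exactly when $V(B)$ equals

$$U(B)=\max_{\|\delta A_i\|\le1}\ \min_X\|(A+\delta A)X-B\|_F^2 .$$

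**Lemma 3** *$U(B)$ is the maximum of $\operatorname{tr}(PC)$ over the orthogonal projectors in $\mathcal P$. Moreover, $X=0$ solves (1) if and only if the projector $P_B$ onto $\mathcal R(B)$ belongs to $\mathcal P$.*

**Proof:** Given $\delta A$, let $P$ project onto $\mathcal R(A+\delta A)^\perp$. The inner minimum is $\operatorname{tr}(PC)$, and $PA_i=-P\,\delta A_i$ shows that $P\in\mathcal P$. Conversely, for a projector $P\in\mathcal P$, the choice $\delta A=-PA$ is admissible and makes the inner minimum at least $\operatorname{tr}(PC)$.

Since $F(0)=\operatorname{tr}C$, zero is optimal exactly when $PB=B$ for some $P\in\mathcal P$. Any such $P$ satisfies $P\succeq P_B$, which gives the last claim. ◊

**Theorem 2** *Let $N>n$ and $r=\operatorname{rank}B$. Then*

$$U(B)\le V(B)\le\max\Big\{1,\frac r{N-n}\Big\}\,U(B). \tag{10}$$

*In particular, (9) can be satisfied whenever $r\le N-n$. For each $N$, $n$ and $1\le r\le N$, the factor in (10) is best possible.*

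**Proof:** Assume $B\ne0$, put $m=N-n$, and let $P$ attain (7). Let the columns of $E$ be $m$ leading orthonormal eigenvectors of $P^{1/2}CP^{1/2}$, a matrix of rank at most $r$. Then $W=P^{1/2}E$ satisfies

$$WW^\top\preceq P,\qquad \|B^\top W\|_F^2\ge\min\{1,m/r\}\,V(B).$$

Choose an $N\times m$ matrix $D$ with orthonormal columns and $A^\top D=0$. Write $W=W_0+DD^\top W$, so that $D^\top W_0=0$. Since $W^\top W\preceq I$, there is an $m\times m$ contraction $\Theta$ with

$$W=W_0+D\,\Theta\,(I-W_0^\top W_0)^{1/2}.$$

Every square contraction is a convex combination of orthogonal matrices, and $\|B^\top W\|_F^2$ is convex in $\Theta$. We may therefore replace $\Theta$ by an orthogonal matrix without decreasing this quantity. The new $W$ has orthonormal columns, and $A^\top W$ is unchanged. Hence $WW^\top$ is a projector in $\mathcal P$, which proves (10).

For sharpness when $r>m$, take $K=1$, $A=a\,\mathrm{col}\{I_n,0\}$ with $a>1$, and $C$ a projector of rank $r$. The choice $P=I/a^2$ gives $V\ge r/a^2$. A projector in $\mathcal P$ fixes no nonzero vector of $\mathcal R(A)$, so its rank is at most $m$. Thus $U\le m$, and we let $a\downarrow1$. ◊

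## 4. Causal solutions

The estimate of Theorem 1 uses the whole data record. To approach its cost causally, we split the data into pieces of different magnitudes, estimate each piece using $O(\log\kappa)$ variance levels, and add the results.

Multiplying $\mathcal A$ and $B$ on the left by $(\mathcal A\mathcal A^\top)^{-1/2}$ changes neither the solutions of $\mathcal AZ=B$ nor the minimum in (7). In this section we therefore assume $\mathcal A\mathcal A^\top=I$, which implies

$$\operatorname{tr}C\le V(B). \tag{11}$$

By (5), it suffices to solve $\mathcal AZ=B$ causally with $\Phi(Z)$ small. We write $B_t$ and $Z_t$ for the first $t$ columns, and $C_t=B_tB_t^\top$. The symbol $\lesssim$ hides absolute constants only.

**Lemma 4** *Suppose $0\preceq S_1\preceq S_2\preceq\cdots$ are chosen causally and $C_t\preceq GS_tG^\top$. Then $Z$ can be chosen causally with $GZ_t=B_t$ and $Z_tZ_t^\top\preceq S_t$.*

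**Proof:** By induction, $S=S_t-Z_{t-1}Z_{t-1}^\top\succeq0$, and

$$GSG^\top=GS_tG^\top-C_{t-1}\succeq b_tb_t^\top .$$

Lemma 1, applied to $S$ and $b_t$, supplies the next column. ◊

### Splitting the data

**Lemma 5** *For each $\sigma>0$ there is a causal decomposition $B=H+R$ with*

$$HH^\top\preceq2C,\qquad\|R\|^2\le\sigma,\qquad\operatorname{rank}H\le\sum_j\varphi(\lambda_j/\sigma),$$

*where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $C$ and $\varphi(x)=\max\{0,\,2\log_2(1+x)-1\}$.*

**Proof:** Maintain a matrix $\Gamma$ with $0\preceq\Gamma\preceq C_t$, initially zero, and write $D=C_t-\Gamma$. While some $u$ satisfies $u^\top Du>u^\top(\Gamma+\sigma I)u$, add $ww^\top$ to $\Gamma$, where $w=Du/\sqrt{u^\top Du}$. Since $ww^\top\preceq D$, the relation $\Gamma\preceq C_t$ is preserved. Also,

$$w^\top(\Gamma+\sigma I)^{-1}w\ge\frac{(u^\top w)^2}{u^\top(\Gamma+\sigma I)u}>1,$$

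so each update at least doubles $\det(I+\Gamma/\sigma)$. After $m$ updates, $\operatorname{rank}\Gamma\le m$. Padding the eigenvalues with zeros if necessary, we get $2^m\le\prod_{j\le m}(1+\lambda_j/\sigma)$. Hence

$$m\le\sum_{j\le m}\big(2\log_2(1+\lambda_j/\sigma)-1\big)\le\sum_j\varphi(\lambda_j/\sigma).$$

The loop therefore stops at each time $t$, with $C_t\preceq2\Gamma_t+\sigma I$. Apply Lemma 4 with $G=[I\ \ I]$ and $S_t=\operatorname{diag}\{2\Gamma_t,\sigma I\}$, and call the result $\mathrm{col}\{H,R\}$. Then $HH^\top\preceq2\Gamma_T$ and $RR^\top\preceq\sigma I$. ◊

### Estimating one piece

Fix $\varepsilon>0$ and an integer $L\ge1$. Call $\Lambda^\circ\in\mathcal D$ a *benchmark* for $B$ if

$$C\preceq\mathcal A\Lambda^\circ\mathcal A^\top+\tfrac\varepsilon4I,\qquad\|\Lambda^\circ\|\le2^{L-3}\varepsilon. \tag{12}$$

The next rule does not need to know a benchmark. It combines the online primal-dual method, as in [9], with nested spectral projections in the manner of Cuculescu [12].

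**Lemma 6** *There is a causal rule that, for any data having a benchmark, produces $\Lambda_1\preceq\Lambda_2\preceq\cdots$ in $\mathcal D$, with eigenvalues in $\{(2^j-1)\varepsilon:0\le j\le L\}$, such that*

$$C_t\preceq\mathcal A\Lambda_t\mathcal A^\top+\varepsilon I,\qquad\operatorname{tr}\Lambda_T\le4L^2\operatorname{tr}\Lambda^\circ$$

*for every benchmark $\Lambda^\circ$.*

**Proof:** Maintain block-diagonal orthogonal projectors $\Pi_0,\dots,\Pi_L$ that sum to $I$, starting from $\Pi_0=I$. We call their ranges *levels*. For $j<L$, maintain also $Q_j\in\mathcal D$ with $Q_j\preceq\Pi_j$, starting from zero. Set

$$\Lambda=\varepsilon\sum_j(2^j-1)\Pi_j .$$

After $b_t$ arrives, repeat the following pass as long as there is a $u$ for which $v=\mathcal A^\top u$ satisfies

$$p:=v^\top(\Lambda+\varepsilon I)v<u^\top C_tu. \tag{13}$$

1. Put $v_j=\Pi_jv$. Add $y\,\mathrm{bd}(v_jv_j^\top)$ to each $Q_j$, $j<L$, where $y\ge0$ is the smallest value at which one of these matrices has norm one.
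2. For such a $Q_j$, choose a unit eigenvector $f$ with eigenvalue one, supported in a single block. Subtract $ff^\top$ from $Q_j$ and from $\Pi_j$, and add it to $\Pi_{j+1}$.

Let $\Lambda_t$ be the value of $\Lambda$ when no such $u$ remains. Since $\|v\|=\|u\|$, it satisfies the required matrix inequality.

To analyze a pass, note that $p=\varepsilon\sum_j2^j\|v_j\|^2$, and put $w=v-v_L$. By (12) and (13),

$$p<2w^\top\Lambda^\circ w+2\|\Lambda^\circ\|\,\|v_L\|^2+\tfrac\varepsilon4\|v\|^2\le2w^\top\Lambda^\circ w+\tfrac p2 .$$

Consequently,

$$p<4w^\top\Lambda^\circ w\le4L\sum_{j<L}v_j^\top\Lambda^\circ v_j. \tag{14}$$

In particular $w\ne0$, so $y$ is finite. Each pass preserves the stated invariants and raises one dimension by one level. Thus $\Lambda$ increases, and there are at most $(N+n)L$ passes in all.

Let $\bar Q_j$ be the sum of $y\,\mathrm{bd}(v_jv_j^\top)$ over all passes. It equals the final $Q_j$ plus the matrices $ff^\top$ removed from level $j$. The span of the levels above $j$ only grows. Hence these vectors $f$ are mutually orthogonal, and orthogonal to the final level $j$. It follows that $\bar Q_j\preceq I$.

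A move from level $j$ increases $\operatorname{tr}\Lambda$ by $2^j\varepsilon$, and there are at most $\operatorname{tr}\bar Q_j$ such moves. Using (14) and the block-diagonal form of $\Lambda^\circ$,

$$\operatorname{tr}\Lambda_T\le\sum_{j<L}2^j\varepsilon\operatorname{tr}\bar Q_j\le\sum_{\rm passes}yp\le4L\sum_{j<L}\operatorname{tr}(\Lambda^\circ\bar Q_j)\le4L^2\operatorname{tr}\Lambda^\circ .$$

◊

**Lemma 7** *In the setting of Lemma 6, let $r=\operatorname{rank}B$. There is a causal solution of $\mathcal AZ=B$ with*

$$\Phi(Z)\le4\operatorname{tr}\Lambda_T+8\kappa\varepsilon r\ln\Big(1+\frac{\|C\|}\varepsilon\Big),\qquad \operatorname{rank}Z\le r+\frac{\operatorname{tr}\Lambda_T}\varepsilon,\qquad\|Z\|^2\le2^{L+1}\varepsilon .$$

**Proof:** Apply Lemma 4 with $G=[\mathcal A\ \ I]$ and $S_t=2\operatorname{diag}\{\Lambda_t,\varepsilon I\}$. Call the result $\mathrm{col}\{Z',E\}$, and set

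$$Z=Z'+\mathcal A^\top E=(I-\mathcal A^\top\mathcal A)Z'+\mathcal A^\top B .$$

Then $\mathcal AZ=B$ and $ZZ^\top\preceq2\Lambda_T+2\varepsilon\mathcal A^\top\mathcal A$, which gives the norm bound. The rank bound holds because $Z'Z'^\top\preceq2\Lambda_T$ and the nonzero eigenvalues of $\Lambda_T$ are at least $\varepsilon$.

At time $t$, Lemma 1 is used with

$$\Sigma=2(\mathcal A\Lambda_t\mathcal A^\top+\varepsilon I)-C_{t-1}\succeq\mathcal A\Lambda_t\mathcal A^\top+\varepsilon I\succeq\tfrac12(C_t+\varepsilon I).$$

The new column $e_t$ of $E$ therefore satisfies

$$\|e_t\|^2\le2\varepsilon\gamma\le4\varepsilon\,b_t^\top(C_t+\varepsilon I)^{-1}b_t\le4\varepsilon\ln\frac{\det(C_t+\varepsilon I)}{\det(C_{t-1}+\varepsilon I)} .$$

The last step is the familiar recursive least-squares estimate, obtained from $x\le-\ln(1-x)$. Summing gives $\|E\|_F^2\le4\varepsilon r\ln(1+\|C\|/\varepsilon)$. Finally, $\Phi(Z)\le2\Phi(Z')+2\Phi(\mathcal A^\top E)$, and (4) completes the proof. ◊

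### Combining the pieces

**Theorem 3** *There is an absolute constant $c$ such that every model admits a deterministic causal estimator with ratio $c\log^2(K+1)$.*

**Proof:** Let $M=2^\mu$ be the smallest power of two with $M\ge64\kappa$, and let $L=4\mu$. Output zero until the first nonzero snapshot $b$ arrives. Then put

$$\sigma_0=\frac{\|b\|^2}{\kappa N},\qquad\sigma_k=M^k\sigma_0,\qquad\varepsilon_k=\frac{\sigma_k}M\qquad(k\ge0).$$

*Step 1: the pieces.* Apply Lemma 5 to $B$ at every threshold $\sigma_k$, obtaining $B=H^{(k)}+R^{(k)}$. Define

$$B^{(k)}=H^{(k)}-H^{(k+1)}=R^{(k+1)}-R^{(k)} .$$

At any time only finitely many pieces are nonzero, and $B=R^{(0)}+\sum_kB^{(k)}$. The matrices $C^{(k)}=B^{(k)}B^{(k)\top}$ satisfy

$$C^{(k)}\preceq8C,\qquad\|C^{(k)}\|\le4\sigma_{k+1}. \tag{15}$$

We have $\varphi(x)=0$ for $x\le2/5$ and $\varphi(x)\le3\sqrt x$ for all $x\ge0$. A geometric sum then gives $\sum_k\sigma_k\varphi(\lambda/\sigma_k)\lesssim\lambda$. With $r_k=\operatorname{rank}B^{(k)}$, Lemma 5 and (11) yield

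$$\sum_k\sigma_kr_k\lesssim\operatorname{tr}C\le V(B). \tag{16}$$

*Step 2: benchmarks with small total trace.* Let $\Lambda^*$ attain (7) for the whole record. Fix $k$, and split $\Lambda^*$ spectrally into $\Lambda_{\rm low}+\Lambda_{\rm mid}+\Lambda_{\rm high}$, according to the intervals

$$[0,\varepsilon_k/32],\qquad(\varepsilon_k/32,\sigma_{k+2}],\qquad(\sigma_{k+2},\infty).$$

All three parts lie in $\mathcal D$. Let $\Pi$ project onto the range of $\Lambda_{\rm high}$, and let $h_k$ be its rank.

By (15) and Lemma 1, $B^{(k)}=\mathcal AW$ with $WW^\top\preceq8\Lambda^*$. Let $\Psi$ be the $T\times T$ projector onto the row space of $\Pi W$. Then $W(I-\Psi)=(I-\Pi)W(I-\Psi)$, so

$$C^{(k)}\preceq8\mathcal A(\Lambda_{\rm low}+\Lambda_{\rm mid})\mathcal A^\top+C',\qquad C'=B^{(k)}\Psi B^{(k)\top}.$$

The matrix $C'$ has rank at most $h_k$ and norm at most $4\sigma_{k+1}$. By (3), the matrix $\Lambda'=\kappa\,\mathrm{bd}(\mathcal A^\top C'\mathcal A)$ satisfies

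$$C'\preceq\mathcal A\Lambda'\mathcal A^\top,\qquad\|\Lambda'\|\le\sigma_{k+2},\qquad\operatorname{tr}\Lambda'\le h_k\sigma_{k+2}.$$

Put $\Lambda_k^\circ=8\Lambda_{\rm mid}+\Lambda'$. We have $8\Lambda_{\rm low}\preceq(\varepsilon_k/4)I$ and $\|\Lambda_k^\circ\|\le9M^3\varepsilon_k\le2^{L-3}\varepsilon_k$. Hence $\Lambda_k^\circ$ is a benchmark for $B^{(k)}$ with parameters $\varepsilon_k$ and $L$.

An eigenvalue $\lambda$ of $\Lambda^*$ lies in the middle interval for at most four values of $k$. Also, the numbers $\sigma_{k+2}$ below $\lambda$ sum to at most $2\lambda$. Therefore

$$\sum_k\operatorname{tr}\Lambda_k^\circ\le34\,V(B). \tag{17}$$

*Step 3: adding the estimates.* Run Lemmas 6 and 7 on each piece. Let $\Lambda^{(k)}$ be the final matrix and $Z^{(k)}$ the estimate, and put $c_k=\operatorname{tr}\Lambda^{(k)}+\mu\sigma_kr_k$. By (16) and (17),

$$\sum_kc_k\lesssim\mu^2V(B).$$

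Since $\kappa\varepsilon_k\le\sigma_k$ and $\|C^{(k)}\|/\varepsilon_k\le4M^2$, Lemma 7 gives

$$\Phi(Z^{(k)})\lesssim c_k,\qquad\operatorname{rank}Z^{(k)}\le c_k/\varepsilon_k,\qquad\|Z^{(k)}\|^2\le2M^4\varepsilon_k .$$

Fix $Y\in\mathcal Y$. For $|k-l|\le10$, the Cauchy–Schwarz inequality gives $|\operatorname{tr}(Z^{(k)\top}YZ^{(l)})|\lesssim c_k+c_l$. For $k-l>10$, we use $\|Y\|\le\kappa\le M/2$ to get

$$|\operatorname{tr}(Z^{(k)\top}YZ^{(l)})|\le\operatorname{rank}(Z^{(k)})\,\|Z^{(k)}\|\,\|Y\|\,\|Z^{(l)}\|\le c_kM^{5-(k-l)/2}.$$

For fixed $k$, these last bounds sum to at most $c_k$. Thus $\Phi(\sum_kZ^{(k)})\lesssim\sum_kc_k$.

The output is

$$Z=\mathcal A^\top R^{(0)}+\sum_kZ^{(k)} .$$

It is causal and solves $\mathcal AZ=B$. Its first term satisfies $\Phi(\mathcal A^\top R^{(0)})\le\kappa N\sigma_0\le V(B)$. By (5), the last $n$ rows of $Z$ give $F(X)\lesssim\mu^2V(B)$, and $\mu\lesssim\log(K+1)$. ◊

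## 5. Statement of the solution

We restore the bounds $\eta_i$ and collect the results. The lower bounds in part II are proved in the next section.

**Theorem 4** *Let $A$ and $B$ be real, and let all $\eta_i>0$.*

I. *The value of (1) is the minimum of*

$$\operatorname{tr}\Lambda_0+\sum_{i=1}^K\eta_i^2\operatorname{tr}\Lambda_i\quad\text{subject to}\quad\Lambda_0,\dots,\Lambda_K\succeq0,\quad\Sigma:=\Lambda_0+\sum_{i=1}^KA_i\Lambda_iA_i^\top\succeq BB^\top .$$

*Every minimizer yields a solution $\hat X_i=\Lambda_iA_i^\top\Sigma^\dagger B$.*

&emsp;I.1 *Zero is a solution if and only if $\|A_i^\top P_B\|\le\eta_i$ for all $i$.*

&emsp;I.2 *If $N>n$ and $\operatorname{rank}B\le N-n$, the game has a saddle point. For larger rank it may have none.*

II. *Every model admits a causal estimator with ratio $\min\{K+1,\ c\log^2(K+1)\}$, where $c$ is an absolute constant.*

&emsp;II.1 *Solving the snapshots separately has ratio $K+1$. When $K$ is a power of two, its loss can be arbitrarily close to $K$, even under (2) and with single-column blocks.*

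&emsp;II.2 *When $K\ge2$ is a power of two, there is a model with $K$ columns per block on which every causal estimator has ratio at least $(\ln K)^2/\pi^2$, even for data satisfying (2).*

The estimate in part I is the Wiener filter for uncorrelated sources with covariances $\Lambda_i$, observed in noise with covariance $\Lambda_0$. These matrices replace the scalar regularization parameters of [1].

The constant $c$ produced by our proof is large, so the logarithmic guarantee improves on $K+1$ only for large $K$. We have not determined the best constant, nor the best order for models whose blocks are all single columns.

## 6. Two examples

Let $K\ge2$ be a power of two, and let $\eta_i=1$. Let $\mathsf H=(h_{kt})$ be a $K\times K$ Hadamard matrix, so that $h_{kt}=\pm1$ and $\mathsf H^\top\mathsf H=\mathsf H\mathsf H^\top=KI$.

### Users with orthogonal sequences

Consider $K$ scalar sources and $K+1$ antennas, with

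$$A=\sqrt K\begin{bmatrix}I_K\\0\end{bmatrix},\qquad B=\begin{bmatrix}\mathsf H\\ \theta\mathbf 1^\top\end{bmatrix},\qquad\theta>0 .$$

Assumption (2) holds, and $|A_i^\top b_t|\le\|b_t\|$ for all $i$ and $t$. By [1, Lemma 2], this makes zero the unique solution of every single-snapshot problem. Thus $F(X^{\rm sep})=\|B\|_F^2\ge K^2$.

On the other hand, $X=\mathsf H/\sqrt K$ is orthogonal. It has $\|AX-B\|_F=\theta\sqrt K$ and $\|\delta A\,X\|_F=\|\delta A\|_F\le\sqrt K$. Hence $V(B)\le K(1+\theta)^2$, and the loss is at least $K/(1+\theta)^2$. Together with (8), this proves II.1.

### A signal revealed one entry at a time

The second example forces a causal estimator to perform a triangular truncation. The logarithmic cost of such truncations is classical [13], and it also produces a squared order in noncommutative maximal inequalities [14].

Each source is a vector $x_k\in\mathbb R^K$. Let $J_t:\mathbb R^K\to\mathbb R^t$ retain the first $t$ entries. For $a,\theta>0$, define $A$ by letting $Ax$ consist of the $K$ bands

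$$a\,J_t\sum_{k=1}^Kh_{kt}x_k,\qquad1\le t\le K,$$

followed by the vector $\theta x$. Given $\xi\in\{\pm1\}^K$, let $b_t$ equal $aJ_t\xi$ in band $t$ and zero elsewhere, for $1\le t\le K$. The rows $\theta x$ ensure that (2) holds. Write $x_k(t)$ for the estimate of source $k$ at time $t$.

*The block cost.* The choice $x_k(t)=h_{kt}\xi/K$ matches every band exactly and has $\|X\|_F^2=K$. Since the rows of $\mathsf H$ are orthogonal,

$$\|\delta A\,X\|_F^2=\frac1K\sum_k\|\delta A_k\xi\|^2\le K .$$

Therefore, for every $\xi$,

$$V(B)\le K(1+\theta)^2. \tag{18}$$

*The causal cost.* Take any causal estimator, and put $w_t=\sum_kh_{kt}x_k(t)$. This vector depends only on $\xi_1,\dots,\xi_t$. Let $\Omega$ be the $K\times K$ matrix with entries

$$\omega_{jt}=\frac1{\pi(t-j+\frac12)} .$$

It is a section of the Laurent matrix with the unimodular symbol $\mathrm i e^{-\mathrm i\phi/2}$, $0<\phi<2\pi$, so $\|\Omega\|\le1$. The perturbations

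$$\delta A_k=\operatorname{diag}\{h_{k1},\dots,h_{kK}\}\,\Omega^\top\operatorname{diag}(\xi),$$

padded with zero rows, are therefore admissible. Entry $(t,t)$ of $\delta A\,X$ is $q_t=\sum_j\omega_{jt}\xi_j(w_t)_j$. Averaging the costs of $\delta A$ and $-\delta A$ gives

$$F(X)\ge\|AX-B\|_F^2+\|\delta A\,X\|_F^2\ge\sum_t\big(a^2\|J_t(w_t-\xi)\|^2+q_t^2\big). \tag{19}$$

Now draw $\xi$ uniformly at random. By causality, the terms of $q_t$ with $j>t$ have mean zero. Setting $s_t=\sum_{j\le t}\omega_{jt}$, we obtain

$$\mathbb Eq_t=s_t+\mathbb E\sum_{j\le t}\omega_{jt}\xi_j(w_t-\xi)_j .$$

The columns of $\Omega$ have norm at most one, so $s_t\le\mathbb E|q_t|+\mathbb E\|J_t(w_t-\xi)\|$. The Cauchy–Schwarz inequality and (19) then yield

$$\sum_ts_t^2\le(1+a^{-2})\,\mathbb EF(X).$$

Comparison with an integral shows that

$$\pi s_t=\sum_{j=0}^{t-1}\frac1{j+\frac12}\ge2+\ln\frac{2t}3\ge\ln t+\frac32 .$$

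The average of $\ln t$ over $1\le t\le K$ is at least $\ln K-1$. Hence $\sum_ts_t^2\ge K(\ln K+\frac12)^2/\pi^2$. By (18), some $\xi$ satisfies

$$\frac{F(X)}{V(B)}\ge\frac{(\ln K+\frac12)^2}{\pi^2(1+a^{-2})(1+\theta)^2}.$$

Taking $a$ large and $\theta$ small proves II.2. ◊

Randomization does not help: $F$ is convex, so replacing a randomized causal estimate by its mean cannot increase the expected cost. If $K$ is not a power of two, use the largest power of two below it, and attach the remaining sources to new rows on which the observations vanish. The same argument gives the lower bound $(\ln(K/2))^2/\pi^2$. The order in Theorem 3 is therefore optimal.
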